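\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{itremark}{Remark}
\newenvironment{remark}{\begin{itremark}\rm}{\end{itremark}}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}\medskip}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Encrypted asymptotic tracking control\\ with two residues per sample under Ring-LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies ciphertext expansion in encrypted dynamic control. Existing lattice-based controllers receive, process and transmit, at every step, ciphertexts at least as long as the lattice dimension. We remove this factor by using the memory of the actuator, which Feng and Kim used to overcome overflow. We construct a secret-key scheme whose key is a filter of length $N$, so that decryption commutes with every linear time-invariant controller with public integer matrices. A scalar sample is sent as two residues modulo $q$, and the cloud runs two copies of the unmodified controller, without delay, re-encryption or bootstrapping. For a fixed loop, $\log q=O(\kappa+\log N)$, where $\kappa$ is a statistical security parameter. The output tracks a dynamic reference exponentially if the process is controllable and observable, the data are rational, the regulator equations are solvable and the initial states have known bounds. Assuming Ring-LWE in the cyclotomic rings of conductor between $N/2$ and $N$, one controller-dependent start-up makes the input of the cloud pseudorandom for $\Theta(N^2)$ steps, even to a passive adversary who knows the inputs and outputs of the process. As an extension, assuming LWE as well, a one-way refresh of vanishing average cost removes the limit on the horizon. The sensor and the actuator are never given the controller matrices.
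\end{abstract}

\section{Introduction}

Homomorphic encryption allows a cloud to evaluate a feedback law without seeing its signals \cite{kogiso,farokhi}. For dynamic controllers, much of the effort has gone into operating for an infinite horizon. An integer state matrix avoids overflow \cite{cheon}, and it can be obtained by re-encryption \cite{ksh} or by design \cite{llk}. Feng and Kim \cite{fk} showed that asymptotic tracking of a dynamic reference causes overflow even then. Their actuator stores its past inputs and cancels the growing part of the signal with the characteristic polynomial of the exosystem.

The cost of encryption remains. Controllers based on Learning With Errors (LWE) \cite{ksh} or Ring-LWE \cite{teranishi,jang,song} handle ciphertexts with thousands of entries at every step. The recent design \cite{song} needs as few as $3+\log_2\nu$ homomorphic products per step for a controller of order $\nu$, but each product still acts on polynomials of full degree. The usual ways of avoiding such expansion fit a feedback loop poorly:
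\begin{enumerate}
\item[1)] With additive stream ciphers and labeled encryption \cite{cmt,alexandru}, a key holder must evaluate the controller on the masks.
\item[2)] Schemes of rate close to one \cite{bdgm} attain this rate on long batches, whereas a loop produces one sample at a time.
\item[3)] Transciphering \cite{nlv} shortens the upload, but the cloud still computes on long ciphertexts.
\end{enumerate}

This paper removes the expansion by taking the idea of \cite{fk} further. The actuator there can cancel a large signal because a scalar polynomial in the delay commutes with the controller. We let such a polynomial be the \emph{secret key}. The sensor sends a random signal $a$, together with its measurement masked by a secretly filtered copy of $a$. The cloud passes both signals through the controller, and the actuator removes the mask with the same filter. The cloud thus runs exactly two copies of the controller, on words whose length grows only logarithmically with the key length $N$. For the class of loops described in Section 2.2, asymptotic tracking with a finite modulus is retained (Theorem \ref{th:track}).

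The main result is that this scheme is secure under Ring-LWE, for every integer controller of order at most $N$ (Theorem \ref{th:sec}). There are two difficulties. First, consecutive masks are computed from overlapping windows of one signal. The closest known problem is middle-product LWE \cite{rsss,pp}, and the reductions known to us cover only as many outputs as the public polynomials have coefficients. We reach $\Theta(N^2)$ outputs by superposing periodic signals of many periods, each of which is a Ring-LWE sample in a different ring. Second, the controller may be unstable and its noise returns through the process. We handle this by shaping the noise, in the proof only, with the characteristic polynomial of the controller. To our knowledge, this is the first lattice-based encrypted dynamic controller in which the numbers of residues transmitted and processed by the cloud per step do not depend on the lattice dimension.

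In the second part of the paper, we remove the limit of $\Theta(N^2)$ steps, under the additional assumption of LWE (Theorem \ref{th:inf}). No link from the actuator to the cloud is needed.

The results have restrictions. The controller matrices are known to the cloud, as in \cite{farokhi,fk} and unlike \cite{ksh,teranishi,jang,song}. The senders share the secret key with the actuator. The cloud is assumed to follow the protocol, and no packet is lost or altered. The senders and the actuator perform $N$ multiplications per scalar sample, and the constants in the word length are large.

Section 2 formulates the problem. Section 3 presents the scheme, its security and the extension. Section 4 works out an example, and Section 5 concludes.

\medskip\noindent\textbf{Notation.} $\Z_q$ is the ring of integers modulo $q$, whose elements we call residues. $Q(\cdot)$ rounds each entry to a nearest integer. Time intervals consist of integers. $D$ is the delay, so that $g(D)r(k)=\sum_ig_ir(k-i)$ for a polynomial $g=\sum_ig_iD^i$. We often write $gr$ for this sequence. Scalar polynomials act entrywise. For a polynomial or a polynomial matrix, $\|\cdot\|_1$ is the sum of the absolute values of all coefficients. Euler's function is $\varphi$. The advantage of an algorithm in distinguishing two experiments is the absolute difference of its acceptance probabilities. Statistical distance means total variation distance.

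\section{Problem formulation}

\subsection{Preliminaries of Ring-LWE}

Fix an even $N\ge4$, a set $\mathcal L$ of integers in $(N/2,N]$, a prime $p$ and a width $\sigma_0\ge1$. For $\ell\in\mathcal L$, let $\zeta_\ell$ be a primitive $\ell$-th root of unity and $R_\ell=\Z[\zeta_\ell]$. The space $R_\ell\otimes\R$ carries the inner product $\Tr(x\bar y)$ and contains the lattice $R_\ell^\vee=\{x:\Tr(xR_\ell)\subset\Z\}$. Four Ring-LWE samples \cite{lpr} are pairs
\begin{align}\label{rlwe}
(t_i,t_i'),\qquad t_i'=(t_i\varsigma+e_i)/p \bmod R_\ell^\vee,\qquad i=0,1,2,3 .
\end{align}
Here $t_i\in R_\ell/pR_\ell$ and $\varsigma\in R_\ell^\vee/pR_\ell^\vee$ are uniform, $e_i$ is a centered Gaussian with variance $\sigma_0^2$ in every direction, and all are independent. The Ring-LWE problem is to distinguish (\ref{rlwe}) from pairs in which the $t_i'$ are independent and uniform. For every ring and modulus, and for suitable $\sigma_0$ polynomial in $N$, its hardness is supported by a quantum reduction from worst-case problems on ideal lattices \cite{prs}.

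We write $\varepsilon$ for a bound on the advantage in this problem that holds for all $\ell\in\mathcal L$. The bound refers to algorithms whose running time is that of the adversary under discussion, plus a polynomial in $N$, $\log q$, the size of the controller and the number of steps. As is customary, we ignore the finite precision of real numbers in reductions. Define
\begin{align}\label{T}
T:=\sum_{\ell\in\mathcal L}\varphi(\ell)-2N .
\end{align}
Then $T+2N\le N^2/2$, and we assume $T\ge N$. If $\mathcal L$ contains all integers in $(N/2,N]$, then $T\sim9N^2/(4\pi^2)$, and all rings have degree $\Omega(N/\log\log N)$. If it contains only the primes, then $T\sim3N^2/(8\ln N)$, and all degrees are at least $N/2$.

\subsection{Tracking control by an integer controller}

We consider the process and the reference of \cite{fk},
\begin{align}\label{process}
x_p(k+1)=Ax_p(k)+Bu(k),\qquad y_p(k)=Cx_p(k),\qquad v_p(k+1)=Sv_p(k),
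\end{align}
with $u(k)\in\R^w$ and $y_p(k),v_p(k)\in\R^v$.

\begin{assumption}\label{as}
Bounds on $\|x_p(0)\|_\infty$ and $\|v_p(0)\|_\infty$ are known. There are matrices $\Gamma,V,K,L$ and numbers $\gamma\in(0,1)$, $s>0$ such that $\Gamma S=A\Gamma+BV$, $C\Gamma=I$, the spectral radii of $A+BK$ and $A-LC$ are less than $\gamma$, and the following are integer matrices:
\begin{align*}
F=\frac{A+BK-LC}{\gamma},\quad G=\frac{[\,L\ \ B(V-K\Gamma)\,]}{\gamma},\quad H=\frac Ks,\quad J=\frac{[\,0\ \ V-K\Gamma\,]}{s}.
\end{align*}
\end{assumption}

Such a choice exists if (\ref{process}) has rational matrices, the process is controllable and observable, and the equations for $\Gamma,V$ are solvable. As in \cite{fk}, one takes rational $\Gamma,V$, rational deadbeat gains, and common denominators for $1/\gamma$ and $1/s$.

Our scheme applies to any integer matrices $(F,G,H,J)$ with $d$ inputs, $w$ outputs and order $1\le\nu\le N$. Define the integer polynomials, of degree at most $\nu$,
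\begin{align*}
\chi=\det(I-DF),\qquad \Psi=D\operatorname{adj}(I-DF)\,G,\qquad \Theta=H\Psi+J\chi .
\end{align*}
The constant term of $\chi$ is $1$, and that of $\Psi$ is $0$. Since $(I-DF)\Psi=D\chi G$, every sequence $\alpha$ satisfies
\begin{align}\label{CH}
\Psi\alpha(k+1)=F\,\Psi\alpha(k)+G\,\chi\alpha(k),\qquad \Theta\alpha(k)=H\,\Psi\alpha(k)+J\,\chi\alpha(k).
\end{align}

The controller to be encrypted has an integer input $m(k)$ and is dithered:
\begin{subequations}\label{plain}
\begin{align}
x(k+1)&=Fx(k)+G\big(m(k)+f(k)\big),\\
\bar u(k)&=Hx(k)+J\big(m(k)+f(k)\big)+f_u(k).
\end{align}
\end{subequations}
The \emph{start-up times} are either $0$ alone or $0,T,2T,\dots$. The state is initially zero. At each start-up time $k_0$, before (\ref{plain}) is evaluated, $\Psi f^\circ(k_0)$ is added to $x(k_0)$, where $f^\circ(k_0-\nu),\dots,f^\circ(k_0-1)\in\Z^d$ are new dithers. All entries of $f$, $f_u$ and $f^\circ$ are independent and uniform on $\{-W,\dots,W\}$, with $W\ge1$. For tracking, the loop is closed by
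\begin{align}\label{loop}
l(k)=\frac{\gamma^k}{W},\qquad m(k)=Q\left(\frac1{l(k)}\begin{bmatrix}y_p(k)\\v_p(k)\end{bmatrix}\right),\qquad u(k)=s\,l(k)\bar u(k).
\end{align}
Let $c=\det(I-DS/\gamma)$, and put $\bar u(k)=0$ for $k<0$. The next lemma adapts the analysis of \cite{fk} to the dithers. It is proved in the Appendix.

\begin{lemma}\label{lem:loop}
Under Assumption \ref{as}, there is $C_*\ge1$, independent of $W$, of the start-up times and of the values of the dithers, such that the loop (\ref{process}), (\ref{plain}), (\ref{loop}) satisfies, for all $k\ge0$,
\begin{align*}
\|y_p(k)-v_p(k)\|_\infty\le C_*\gamma^k,\qquad \|c(D)\bar u(k)\|_\infty\le C_*W .
\end{align*}
\end{lemma}

\subsection{Expansion issue in encrypted control}

In the usual framework, decryption reads one ciphertext at a time. A folklore pigeonhole argument shows that the ciphertexts must then be long.

\begin{proposition}\label{prop:barrier}
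Suppose that there are at most $2^\Lambda$ ciphertexts, $\Lambda\ge1$, and that a public operation $\oplus$ satisfies $\mathbf{Dec}(\mathbf c\oplus\mathbf c')=\mathbf{Dec}(\mathbf c)+\mathbf{Dec}(\mathbf c')$ in $\Z_q$, $q\ge2$. Suppose that fresh ciphertexts decrypt with error at most $q/(8\Lambda+8)$. Then $2^{\Lambda+1}$ uses of $\oplus$ suffice to decide, with advantage at least $1/2$, whether $\Lambda+1$ ciphertexts encrypt given uniform messages or independent ones.
\end{proposition}

\noindent\textbf{Proof.} Two of the $2^{\Lambda+1}-1$ nonempty subset sums of the ciphertexts coincide. Test whether the corresponding sums of the given messages differ by at most $q/8$ modulo $q$. In the first case this always holds. In the second case the difference is uniform, so the test succeeds with probability $(2\lfloor q/8\rfloor+1)/q\le1/2$. \qedp

We therefore let decryption use past ciphertexts as well.

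\medskip\noindent\textbf{Confidentiality:} In a closed loop, the measurements depend on earlier decrypted values, so we use the following experiment. The adversary knows $(F,G,H,J)$ and receives everything that is sent to the cloud. It receives the data of all start-ups in advance. At each step it chooses $m(k)$, and then receives the ciphertext of $m(k)$ and the value $\bar u(k)\bmod q$. In the \emph{ideal} experiment, $\bar u$ is generated by (\ref{plain}), and the data sent to the cloud are generated independently of the messages and the dithers. The advantage of the adversary is its advantage in distinguishing the real experiment from the ideal one. The adversary may simulate the process itself, so this covers every closed loop that can be simulated efficiently.

\medskip\noindent\textbf{Control objectives:}
\begin{enumerate}
\item Reproduce (\ref{plain}) exactly over encrypted data with a finite modulus, and hence achieve asymptotic tracking.
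\item Achieve confidentiality while the cloud receives, processes and sends a number of residues per step that does not grow with $N$.
\end{enumerate}
The senders (the sensor and the reference provider) and the actuator are given the dimensions of the controller but not its matrices. The actuator sends nothing to the cloud.

\section{Encrypted tracking control}

\subsection{Encrypted controller design with two residues}

Fix a modulus $q\ge3C_*$ and let
\begin{align}\label{W}
W=\lfloor q/(3C_*)\rfloor .
\end{align}
The secret key is a uniformly random polynomial $\xi\in\Z_q[D]$ of degree less than $N$. It is held by the senders and the actuator. Equations (\ref{enc})--(\ref{start}) are over $\Z_q$.

\medskip\noindent\textbf{Algorithm on the sender side:} Draw $a(k)\in\Z_q^d$ uniformly, and transmit it together with
\begin{align}\label{enc}
b(k)=m(k)+f(k)-\xi(D)a(k).
\end{align}
This uses $N-1$ stored values of $a$. Each sender handles its own entries.

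\medskip\noindent\textbf{Encrypted controller:} The cloud computes
\begin{subequations}\label{cloud}
\begin{align}
\mathbf x_a(k+1)&=F\mathbf x_a(k)+Ga(k),&\mathbf u_a(k)&=H\mathbf x_a(k)+Ja(k),\\
\mathbf x_b(k+1)&=F\mathbf x_b(k)+Gb(k),&\mathbf u_b(k)&=H\mathbf x_b(k)+Jb(k),
\end{align}
\end{subequations}
and transmits $\mathbf u_a(k)$ and $\mathbf u_b(k)$.

\medskip\noindent\textbf{Algorithm on the actuator side:} Using $N-1$ stored values of $\mathbf u_a$, compute
\begin{align}\label{dec}
\mu(k)=\mathbf u_b(k)+\xi(D)\mathbf u_a(k)+f_u(k).
\end{align}
For tracking, restore the higher bits as in \cite{fk}. That is, let $\bar u_r(k)$ be the unique integer vector congruent to $\mu(k)$ with $c(D)\bar u_r(k)\in[-q/2,q/2)^w$, where $\bar u_r(k)=0$ for $k<0$. Apply $u(k)=s\,l(k)\bar u_r(k)$.

\medskip\noindent\textbf{Start-up:} All states and stored values are initially zero. For a start-up time $k_0$, draw a new uniform sequence $a^\circ$ in $\Z_q^d$ on $[k_0-2N,k_0)$. Let $\beta$ solve $\chi\beta=a^\circ$, where both sequences are zero before this interval. Put
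\begin{align}\label{start}
b^\circ(k)=f^\circ(k)-\xi(D)\beta(k),\qquad k_0-\nu\le k<k_0 .
\end{align}
The cloud receives $a^\circ$ and $b^\circ$. Before step $k_0$,
\begin{itemize}
\item the senders add $a^\circ$ to their stored values of $a$;
\item the cloud adds $\Psi\beta(k_0)$ to $\mathbf x_a(k_0)$ and $\Psi b^\circ(k_0)$ to $\mathbf x_b(k_0)$;
\item the actuator adds $\Theta\beta$, supplied by the cloud, to its stored values of $\mathbf u_a$.
\end{itemize}
By (\ref{CH}), $\Psi\beta$ and $\Theta\beta$ are the state and the output of the controller driven from rest by $a^\circ$. Only the $\nu d$ residues $b^\circ$ require both the key and the controller, and they do not depend on the signals. For a single start-up they are prepared offline, like the encrypted initial state in other schemes. Section 3.3 explains how to deliver them repeatedly.

We index the start-ups by $j\ge0$. \emph{Epoch} $j$ is $[jT,(j+1)T)$, and $I_j=[jT-2N,(j+1)T)$. With a single start-up, epoch $0$ and $I_0$ continue indefinitely. Define a sequence $\alpha_j$ on $I_j$ by
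\begin{align}\label{alpha}
\alpha_j=\alpha_{j-1}+\beta_j\ \text{ on }[jT-2N,jT),\qquad \chi\alpha_j=a\ \text{ on epoch }j,
\end{align}
where $\alpha_{-1}=0$ and $a$ denotes the transmitted values. No party has to compute $\alpha_j$.

\begin{lemma}\label{lem:exact}
For any integer controller and any messages, $\mu(k)=\bar u(k)\bmod q$ for all $k\ge0$, where $\bar u$ is the output of (\ref{plain}). Moreover,
\begin{align}\label{view}
b=m+f-\chi\xi\alpha_j\ \text{ on epoch }j,\qquad b_j^\circ=f_j^\circ-\xi(\alpha_j-\alpha_{j-1})\ \text{ on }[jT-\nu,jT).
\end{align}
\end{lemma}

\noindent\textbf{Proof.} We claim that during epoch $j$ the stored values of $a$ and $\mathbf u_a$ are those of $\chi\alpha_j$ and $\Theta\alpha_j$, and that
\begin{align}\label{inv}
\mathbf x_a=\Psi\alpha_j,\qquad \mathbf x_b=x-\Psi\xi\alpha_j \pmod q .
\end{align}
Since $\nu\le N$, these expressions use $\alpha_j$ only on $I_j$. Suppose that the claim holds with $\alpha_{j-1}$ just before start-up $j$, as it does for $j=0$. The start-up adds $\chi\beta_j$, $\Theta\beta_j$, $\Psi\beta_j$ and $\Psi f_j^\circ-\Psi\xi\beta_j$ to the four quantities, and it adds $\Psi f_j^\circ$ to $x$. Hence the claim holds with $\alpha_j$ just after it.

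Within the epoch, (\ref{enc}) becomes the first equation of (\ref{view}). Apply (\ref{CH}) to $\alpha_j$ and to $\xi\alpha_j$. This carries (\ref{inv}) from $k$ to $k+1$, and gives
\begin{align*}
\mathbf u_a=\Theta\alpha_j,\qquad \mathbf u_b=Hx+J(m+f)-\Theta\xi\alpha_j .
\end{align*}
The claim follows by induction. Because $\xi\Theta=\Theta\xi$, (\ref{dec}) yields $\mu=\bar u \bmod q$. The second equation of (\ref{view}) follows from (\ref{start}) and (\ref{alpha}). \qedp

\begin{theorem}\label{th:track}
Let Assumption \ref{as} hold, take $C_*$ from Lemma \ref{lem:loop}, and generate $m$ by (\ref{loop}). For every key and all random choices, the actuator obtains $\bar u_r(k)=\bar u(k)$, and $\|y_p(k)-v_p(k)\|_\infty\le C_*\gamma^k$ for all $k\ge0$.
\end{theorem}

\noindent\textbf{Proof.} Suppose that $\bar u_r=\bar u$ before time $k$. Then the messages up to time $k$ are those of the loop in Lemma \ref{lem:loop}. By Lemma \ref{lem:exact}, $\bar u(k)$ is congruent to $\mu(k)$. By Lemma \ref{lem:loop} and (\ref{W}), $\|c(D)\bar u(k)\|_\infty\le q/3$. Hence $\bar u_r(k)=\bar u(k)$. The error bound is that of Lemma \ref{lem:loop}. \qedp

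\subsection{Confidentiality and the modulus}

Let $I$ be an interval of length $T+2N$, and let $\sigma=\sqrt2\,\sigma_0N$. Let $g=(g_0,g_1,g_2,g_3)$ consist of polynomials over $\Z_p$, with $\deg g_0<2N-1$ and $\deg g_i<N$ for $i\ge1$. A \emph{stream} for $g$ is the array
\begin{align}\label{stream}
y_i(k)=\frac{g_i(D)r(k)+e_i(k)}{p}\bmod1,\qquad k\in I,\quad i=0,1,2,3,
\end{align}
where the $r(k)$ are uniform in $\Z_p$, the $e_i(k)$ are centered Gaussians of variance $\sigma^2$, and all are independent. Streams occur only in the proofs.

The following lemma is the central step. Passing from a single ring to such sequences by the trace is due to Peikert and Pepin \cite{pp}, after \cite{rsss}. The use of many rings at once gives the quadratic length.

\begin{lemma}\label{lem:stream}
Let $g$ be uniform and known to the distinguisher. The advantage in distinguishing $n_s$ independent streams for $g$ from $n_s$ independent uniform elements of $(\R/\Z)^{4\times I}$ is at most $n_sN\varepsilon/2$.
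\end{lemma}

\noindent\textbf{Large sieve inequality \cite{mv}:} For every $x\in\R^I$,
\begin{align}\label{sieve}
\sum_\zeta\Big|\sum_{k\in I}x_k\zeta^{-k}\Big|^2\le(|I|+N^2)\sum_{k\in I}x_k^2,
\end{align}
where $\zeta$ ranges over all complex roots of unity of order at most $N$.

\medskip\noindent\textbf{Proof of Lemma \ref{lem:stream}.} Anyone who knows $g$ can generate streams. Replacing them one at a time, we may assume $n_s=1$.

For $t\in(R_\ell\otimes\R)/R_\ell^\vee$, define the $\ell$-periodic sequence $[t](k)=\Tr(\zeta_\ell^{-k}t)\bmod1$. Multiplying $t$ by $\zeta_\ell$ delays this sequence by one step. Therefore
\begin{align}\label{trace}
\left[\frac{g_i(\zeta_\ell)\varsigma+e}{p}\right](k)=\frac{g_i(D)r_\ell(k)+\Tr(\zeta_\ell^{-k}e)}{p}\bmod 1,\qquad r_\ell(k):=\Tr(\zeta_\ell^{-k}\varsigma)\in\Z_p .
\end{align}
Let $\mathcal Z$ be the set of complex roots of unity whose order belongs to $\mathcal L$. By (\ref{T}), $|\mathcal Z|=|I|$. Take independent Ring-LWE errors $e^{(\ell)}$, one in each ring, and let $\Sigma$ be the covariance matrix of $\sum_\ell\Tr(\zeta_\ell^{-k}e^{(\ell)})$, $k\in I$. By (\ref{sieve}) and $|I|\le N^2$,
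\begin{align}\label{cov}
x^T\Sigma x=\sigma_0^2\sum_{\zeta\in\mathcal Z}\Big|\sum_{k\in I}x_k\zeta^{-k}\Big|^2\le\sigma^2x^Tx .
\end{align}
Moreover, $\Sigma$ is nonsingular, because a nonzero polynomial of degree less than $|I|$ cannot vanish at $|\mathcal Z|$ points.

Given $g$ and elements $t'_{i,\ell}\in(R_\ell\otimes\R)/R_\ell^\vee$, form
\begin{align}\label{super}
y_i=\sum_{\ell\in\mathcal L}[t'_{i,\ell}]+\frac{g_ir'+e_i'}{p}\bmod1 .
\end{align}
Here $r'$ is a new uniform sequence, and the $e_i'$ are independent centered Gaussian vectors with covariance $\sigma^2\mathrm{Id}-\Sigma$. This matrix is positive semidefinite by (\ref{cov}). Consider two cases.

Suppose first that, for each $\ell$, the four pairs $(g_i(\zeta_\ell),t'_{i,\ell})$ satisfy (\ref{rlwe}), with secrets and errors independent across the rings. By (\ref{trace}), (\ref{super}) has the form (\ref{stream}) with $r=r'+\sum_\ell r_\ell$. This $r$ is uniform and independent of the noise, and the four noise vectors are independent with covariance $\sigma^2\mathrm{Id}$. So $y$ is a stream.

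Suppose next that all $t'_{i,\ell}$ are independent and uniform. The linear map $(t_\ell)_\ell\mapsto\big(\sum_\ell\Tr(\zeta_\ell^{-k}t_\ell)\big)_{k\in I}$ is onto $\R^I$, since $\Sigma$ is nonsingular. It induces a surjective continuous homomorphism of tori, which maps the uniform distribution to the uniform distribution. So $y$ is uniform and independent of $g$.

Pass from the first case to the second one ring at a time. Given a Ring-LWE challenge $(t_i,t_i')$ in ring $\ell$, choose $g_i$ uniformly subject to $g_i(\zeta_\ell)=t_i$. Evaluation at $\zeta_\ell$ is linear and onto $R_\ell/pR_\ell$, because $\varphi(\ell)\le N$, so $g$ is uniform. Put $t'_{i,\ell}=t_i'$, generate the elements of the other rings from $g$, and form (\ref{super}). Depending on the challenge, this produces one or the other of two consecutive distributions. There are $|\mathcal L|\le N/2$ steps, and each contributes at most $\varepsilon$. \qedp

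We next hide a short relation in $g$. The strategy is that of \cite{gkpv}, and hashing lemmas of the following kind appear in \cite{rsss,lvv}. The version we need is proved in the Appendix.

\begin{lemma}\label{lem:hash}
Let $\kappa\ge1$, $p\ge4^\kappa$ and $P=\lceil(2^\kappa p)^{2/3}\rceil$. Let $g_1,g_2,g_3$ be uniform. Independently, let $h_1,h_2,h_3\in\Z[D]$ have degree less than $N$ and independent coefficients uniform on $\{0,\dots,P-1\}$. If
\begin{align}\label{plant}
g_0=-(h_1g_1+h_2g_2+h_3g_3)\bmod p,
\end{align}
then $g$ is within statistical distance $2^{-\kappa}$ of uniform.
\end{lemma}

Three components of a stream are now merged into one sequence of residues, as in the modulus--dimension switching of \cite{blprs}. Let $\xi'\in\Z_q[D]$ be an independent uniform polynomial of degree less than $N$. Representing each $y_i(k)$ in $[0,1)$, define
\begin{subequations}\label{pack}
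\begin{align}
\tau&=\frac{\lfloor py_1\rfloor}{p}+\frac{\lfloor py_2\rfloor+y_3}{p^2},\qquad \alpha=\lfloor q\tau\rfloor,\qquad \omega=\lfloor qy_0\rfloor-\xi'\alpha\bmod q,\\
\xi&=\xi'+h_1+ph_2+p^2h_3\bmod q .
\end{align}
\end{subequations}
The sequence $\omega$ is defined on $I$ without its first $N-1$ points. If $y$ is uniform, then $\tau$ is uniform, and $\alpha$ and $\omega$ are uniform and independent.

\begin{lemma}\label{lem:pack}
In the setting of Lemma \ref{lem:hash}, let $q^{1/3}/2\le p\le q^{1/3}$, and let $y$ be a stream for $g$. Let $\eta(k)$ be the representative of $\xi\alpha(k)+\omega(k)$ in $[-q/2,q/2)$. Then
\begin{align*}
\mathbb E|\eta(k)|\le\bar\eta:=16\,\sigma_0N^2\,2^{2\kappa/3}q^{8/9}.
\end{align*}
\end{lemma}

\noindent\textbf{Proof.} For $i=1,2,3$, the number $p^{i-1}\tau$ is within $1/p$ of $y_i$ modulo $1$. Also $|\alpha/q-\tau|\le1/q\le p^{-3}$. Hence, modulo $1$,
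\begin{align*}
p^{i-1}\alpha/q=y_i+\delta_i\quad(i=1,2,3),\qquad \lfloor qy_0\rfloor/q=y_0+\delta_0,\qquad |\delta_i|\le2/p .
\end{align*}
Put $h_0=1$. The terms with $\xi'$ cancel in $\eta$, and $\sum_{i=0}^3h_ig_i=0$ modulo $p$. Thus
\begin{align*}
\frac{\eta}{q}=\sum_{i=0}^3h_i(y_i+\delta_i)=\sum_{i=0}^3h_i\Big(\frac{e_i}{p}+\delta_i\Big)\pmod1 .
\end{align*}
Since $\sum_i\|h_i\|_1\le3NP$, we get $\mathbb E|\eta(k)|\le3NP(\sigma+2)q/p$. Now use $\sigma+2\le2\sigma_0N$, $P\le2(2^\kappa p)^{2/3}$ and $p^{-1/3}\le2^{1/3}q^{-1/9}$. \qedp

The main result can now be stated. Put $C_F=d\|\chi\|_1+\|\Theta\|_1+2d$.

\begin{theorem}\label{th:sec}
Consider any integer controller of order $\nu\le N$, any $C_*\ge1$ and any $\kappa\ge1$. Let
\begin{align}\label{q}
q\ge2^{15\kappa}\big(24\,\sigma_0N^4C_FC_*\big)^9,
\end{align}
let $W$ be given by (\ref{W}), and let $p$ be a prime in $[q^{1/3}/2,q^{1/3}]$. Suppose that the scheme runs for $n_eT$ steps, with start-ups at $0,T,\dots,(n_e-1)T$. In the ideal experiment, let all residues $a^\circ,b^\circ,a,b$ be independent and uniform. Then the advantage of the adversary is at most
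\begin{align*}
(n_e+1)2^{-\kappa}+d\,n_eN\varepsilon .
\end{align*}
In particular, after a single start-up the advantage over $T$ steps is at most $2^{1-\kappa}+dN\varepsilon$.
\end{theorem}

\noindent\textbf{Proof.} Such a prime exists by Bertrand's postulate, and (\ref{q}) implies $p\ge4^\kappa$. Because $\chi$ has constant term $1$, (\ref{alpha}) is a triangular bijection between the values of $a^\circ,a$ and the sequences $(\alpha_j)_{j<n_e}$. In the real experiment, the $\alpha_j$ are therefore independent and uniform. They determine $a^\circ$ and $a$, and Lemma \ref{lem:exact} gives the rest of the view. We change the experiment in four steps.

\emph{Step 1.} Choose $h$ and $g$ as in Lemma \ref{lem:hash}. Obtain each of the $d\,n_e$ scalar sequences in $(\alpha_j)$ from its own stream for $g$ by (\ref{pack}a), and define the key by (\ref{pack}b). Owing to $\xi'$, the key is still uniform and independent of the streams. The $\alpha_j$ use only the components $y_1,y_2,y_3$, whose joint law does not involve $g_0$. By Lemma \ref{lem:stream}, the acceptance probability changes by at most $d\,n_eN\varepsilon/2$.

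\emph{Step 2.} Lemma \ref{lem:pack} provides sequences $\omega_j$ and $\eta_j$ on $[jT-\nu,(j+1)T)$ with $\xi\alpha_j=\eta_j-\omega_j$. Put $\omega_{-1}=\eta_{-1}=0$. In epoch $j$ and its start-up, define
\begin{align}\label{shift}
\hat f=f-\chi\eta_j,\qquad \hat f_u=f_u+\Theta\eta_j,\qquad \hat f_j^\circ=f_j^\circ-\eta_j+\eta_{j-1},\qquad \hat x=x-\Psi\eta_j .
\end{align}
By (\ref{CH}), the state $\hat x$ obeys (\ref{plain}) with the dithers $\hat f,\hat f_u$ and with the \emph{same} output $\bar u$. At start-up $j$, it jumps by $\Psi\hat f_j^\circ(jT)$. Equation (\ref{view}) becomes
\begin{align}\label{view2}
b=m+\hat f+\chi\omega_j,\qquad b_j^\circ=\hat f_j^\circ+\omega_j-\omega_{j-1}.
\end{align}
Hence the view is a function of the $\alpha_j$, the $\omega_j$, the dithers $\hat f,\hat f_u,\hat f^\circ$ and the coins of the adversary.

Replace $\hat f,\hat f_u,\hat f^\circ$ by new independent dithers, uniform on $\{-W,\dots,W\}$. To bound the effect, condition on $h$, $g$, $\xi'$ and the streams. This fixes the shifts in (\ref{shift}) and leaves $f,f_u,f^\circ$ independent and uniform. Shifting one dither by an integer $\delta$ changes its law by at most $|\delta|/(2W+1)$. By Lemma \ref{lem:pack}, the expected sum of the absolute shifts in one epoch is at most
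\begin{align*}
\big(Td\|\chi\|_1+T\|\Theta\|_1+2\nu d\big)\bar\eta\le TC_F\bar\eta .
\end{align*}
Since $T\le N^2/2$ and $2W+1\ge q/(3C_*)$, the statistical distance is at most
\begin{align*}
n_e\cdot24\,\sigma_0N^4C_FC_*\,2^{2\kappa/3}q^{-1/9}\le n_e2^{-\kappa}.
\end{align*}

\emph{Step 3.} The experiment no longer uses $\xi$ or $\eta_j$, and it depends on $h$ only through $g_0$. Replace $g$ by a uniform one. By Lemma \ref{lem:hash}, this costs at most $2^{-\kappa}$.

\emph{Step 4.} Replace the streams by uniform arrays. By Lemma \ref{lem:stream}, this costs at most $d\,n_eN\varepsilon/2$. Now all $\alpha_j$ and $\omega_j$ are independent and uniform, so $a^\circ$ and $a$ are uniform. The values of $\omega_j-\omega_{j-1}$ on $[jT-\nu,jT)$ and of $\chi\omega_j$ on epoch $j$ are the image of $(\omega_j)_j$ under a triangular bijection. They are thus independent uniform pads, and each is used once in (\ref{view2}). Consequently, every residue sent to the cloud is uniform and independent of the dithers and of all that precedes it, while $\bar u$ is generated by (\ref{plain}). This is the ideal experiment. Adding the four bounds completes the proof. \qedp

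\begin{remark}
For a fixed loop and $\sigma_0$ polynomial in $N$, (\ref{q}) allows $\log q=O(\kappa+\log N)$, and $q$ may be a power of two. With $\kappa=\log^2N$, a ciphertext has $O(\log^2N)$ bits. If Ring-LWE with these parameters resists time $2^{N^{\Omega(1)}}$, as is commonly conjectured, then adversaries with such running time have negligible advantage over polynomially many steps. This remains true when $C_*$ is enlarged so that $W$ meets the error bound of Proposition \ref{prop:barrier}. By that proposition, no scheme that decrypts one ciphertext at a time can do the same.
\end{remark}

\begin{remark}
An unstable controller amplifies a generic input perturbation exponentially, so no bounded dither could hide its effect on $\bar u$. In (\ref{shift}), the perturbation has the factor $\chi$, and its effect is the bounded signal $\Theta\eta_j$. Hiding errors under larger noise at decryption is a known device \cite{lmss}. The factor $\chi$ makes it available here without any stability assumption.
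\end{remark}

\subsection{Limited horizon and the solution}

\textbf{Limited horizon:} With a single start-up, tracking holds forever, but Theorem \ref{th:sec} covers only $T$ steps. Repeating the start-up covers any number of steps with the same key and modulus. It requires the residues $b^\circ$, which the senders can compute if they are told $\chi$. We now deliver $b^\circ$ without telling them.

Consider one scalar input. Let $b^\star\in\Z_q^{2N}$ list the values of $\xi a^\circ$ on $[k_0-2N,k_0)$, which the sender can compute. Since $\chi$ is invertible as a power series over $\Z_q$, we have $\xi\beta=\chi^{-1}(\xi a^\circ)$. Hence
\begin{align*}
b^\circ=f^\circ-Mb^\star\bmod q
\end{align*}
for a matrix $M\in\{0,\dots,q-1\}^{\nu\times2N}$ that depends only on $\chi$. The cloud must learn this linear function of the data of the sender, and nothing else. This is the task of inner-product functional encryption \cite{abdp,als}, and we use a simple secret-key form of it.

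Fix a dimension $\lambda=O(N)$ and an efficiently samplable error distribution on the integers of absolute value at most $\sqrt q$. The LWE problem \cite{regev} is to distinguish pairs $(t,\langle\varsigma,t\rangle+e)$ from uniform pairs, where $t$ and the common secret $\varsigma$ are uniform in $\Z_{q^3}^\lambda$. Let $\varepsilon'$ bound the advantage for $d\,n_e$ samples, with running times as in Section 2.1.

The senders hold uniform keys $Z_1\in\Z_{q^3}^{2N\times\lambda}$ and $Z_2\in\Z_{q^3}^{\nu\times\lambda}$. At installation, the cloud is given $Z=Z_2-MZ_1$.

\medskip\noindent\textbf{Algorithm on the sender side:} For each start-up and each scalar input, transmit in place of $b^\circ$ a uniform $t\in\Z_{q^3}^\lambda$ and
\begin{align}\label{packet}
\mathbf c_1=Z_1t+e+q^2b^\star,\qquad \mathbf c_2=Z_2t+e'+q^2f^\circ\pmod{q^3}.
\end{align}
The entries of $e$ are independent LWE errors. Those of $e'$ are independent and uniform on the integers in $[-q^2/4,q^2/4]$.

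\medskip\noindent\textbf{Encrypted controller:} The cloud takes $Q\big((\mathbf c_2-M\mathbf c_1-Zt)/q^2\big)\bmod q$ as $b^\circ$ and proceeds as in Section 3.1.

\begin{theorem}\label{th:inf}
Take the parameters of Theorem \ref{th:sec}, and perform a start-up by (\ref{packet}) at every multiple of $T$.
\begin{enumerate}
\item[(a)] The cloud always obtains the correct $b^\circ$. Hence Lemma \ref{lem:exact} and, under its hypotheses, Theorem \ref{th:track} remain valid.
\item[(b)] For every $n_e$, the advantage of the adversary over $n_eT$ steps is at most
\begin{align*}
(2n_e+1)2^{-\kappa}+d\,n_eN\varepsilon+2N\varepsilon' .
\end{align*}
\item[(c)] On average, $2+O(N/T)$ residues are transmitted per scalar input or output and per step. The cloud performs $2+O(N/T)$ times as many operations on words of $O(\log q)$ bits as one copy of the controller with dense matrices.
\end{enumerate}
If $\mathcal L$ contains all integers in $(N/2,N]$, then $N/T=O(1/N)$.
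\end{theorem}

\noindent\textbf{Proof.} (a) From (\ref{packet}) and the definition of $Z$,
\begin{align}\label{c2}
\mathbf c_2=M\mathbf c_1+Zt+q^2b^\circ+(e'-Me)\pmod{q^3}.
\end{align}
By (\ref{q}), $\|Me\|_\infty\le2Nq^{3/2}<q^2/4$. Thus $\|e'-Me\|_\infty<q^2/2$, and the rounding is correct.

(b) The matrices $Z$ and $Z_1$ are independent and uniform. We may therefore draw them first and compute $\mathbf c_2$ by (\ref{c2}). Replace $e'-Me$ by $e'$ there. Each entry of $e'$ takes at least $q^2/4$ values, so the statistical distance per start-up is at most $8d\nu N/\sqrt q$. This is at most $2^{-\kappa}$ by (\ref{q}).

Now $Z_1$ and $e$ occur only in the sums $Z_1t+e$. Replace these by uniform vectors, one row of $Z_1$ at a time, at a total cost of $2N\varepsilon'$. Then $Z$, $t$ and $\mathbf c_1$ are independent and uniform, and $\mathbf c_2$ is a public randomized function of them and of $b^\circ$. The adversary can thus generate all these data from $b^\circ$, and Theorem \ref{th:sec} applies. In the resulting ideal experiment, they are generated from a uniform $b^\circ$.

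(c) A start-up transmits $O(N+\lambda)$ residues per scalar input and $N-1$ per scalar output. The cloud runs the controller for $2N$ steps on $a^\circ$. It needs $O(d\nu(N+\lambda))$ further operations to obtain $b^\circ$ and $\Psi b^\circ(k_0)$. One step of the dense controller takes at least $d\nu$ operations, so a start-up costs $O(N)$ steps. It occurs once in $T$ steps. \qedp

\begin{remark}
A start-up does not depend on the signals, and the adversary was given its data in advance. It can therefore be spread over the preceding epoch and causes no delay. Compared with a single start-up, the price is the LWE assumption and $O(N\lambda)$ additional key words at the senders.
\end{remark}

\section{Numerical example}

We evaluate the bounds for a scalar loop. No implementation is reported. Let $A=3/2$, $B=C=1$, $S=-1$ and $|x_p(0)|,|v_p(0)|\le1$. Assumption \ref{as} holds with $\Gamma=1$, $V=-5/2$, $K=-3/2$, $L=3/2$ and $\gamma=s=1/2$. The integer controller is unstable:
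\begin{align*}
F=-3,\quad G=[\,3\ \ {-2}\,],\quad H=-3,\quad J=[\,0\ \ {-2}\,],\quad \chi=1+3D,\quad \Theta=[\,-9D\ \ {-2}\,].
\end{align*}
Thus $C_F=23$ and $c=1+2D$. Equation (\ref{err}) of the Appendix gives $|e_x|\le10.5W$, $|e_p|\le35.5W$ and $|z|\le142W$, so $C_*=426$ is admissible.

Take $N=2^{15}$, $\sigma_0=2^5$ and $\kappa=40$, and let $\mathcal L$ consist of the $1612$ primes in $(N/2,N]$. Every ring has degree at least $16384$, and $T>2.6\times10^7$. Since $24C_FC_*<2^{18}$, condition (\ref{q}) holds with $q=2^{1347}$. A ciphertext has $2694$ bits, and the whole state of the cloud consists of two residues.

For comparison, a Ring-LWE ciphertext of degree $4096$ with a $109$-bit modulus, parameters considered in \cite{teranishi}, has $892928$ bits. Such a ciphertext can carry a vector and can be multiplied by encrypted gains. Elliptic-curve ciphertexts are shorter than ours at these parameters, but they do not resist quantum attacks. We have not optimized the constants in (\ref{q}).

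\section{Conclusions}

A secret filter at the senders and the actuator lets the cloud evaluate a public integer controller by running it twice, on words of length logarithmic in the key length. Combined with restoration from the lower bits, this gives asymptotic tracking under Assumption \ref{as}. We proved closed-loop confidentiality against passive adversaries for $\Theta(N^2)$ steps under Ring-LWE. With a rare one-way refresh and LWE, the horizon need not be fixed in advance. It remains open whether a single start-up is secure for every polynomial horizon, and whether the controller matrices can be hidden at a comparable cost.

\appendix
\section*{Appendix}

\textbf{Proof of Lemma \ref{lem:loop}.} Let $\bar x_p=x_p/l$ and $\bar v_p=v_p/l$. Write the two blocks of $m+f$ as $C\bar x_p+\delta_y$ and $\bar v_p+\delta_v$. The entries of $\delta_y$ and $\delta_v$ are at most $W+1/2\le3W/2$ in absolute value. Define $e_p=\bar x_p-\Gamma\bar v_p$, $e_x=\bar x_p-x$ and $z=\bar u-V\bar v_p/s$. Using $\Gamma S=A\Gamma+BV$, we obtain
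\begin{subequations}\label{err}
\begin{align}
\gamma e_x(k+1)&=(A-LC)e_x(k)-L\delta_y(k)+sBf_u(k),\\
\gamma e_p(k+1)&=(A+BK)e_p(k)-BKe_x(k)+B(V-K\Gamma)\delta_v(k)+sBf_u(k),\\
s\,z(k)&=Ke_p(k)-Ke_x(k)+(V-K\Gamma)\delta_v(k)+sf_u(k).
\end{align}
\end{subequations}
At a start-up, $e_x$ also jumps by at most $\|\Psi\|_1W$, which we treat as a further input. The state matrix of $(e_x,e_p)$ is block triangular and Schur. The inputs are bounded by a constant times $W$, and so are the initial values, since $l(0)=1/W$. The same therefore holds for $e_x$, $e_p$ and $z$. The first bound follows from $y_p-v_p=l\,Ce_p$.

For $k\ge v$, the Cayley--Hamilton theorem gives $c(D)\bar v_p(k)=0$, and hence $c(D)\bar u(k)=c(D)z(k)$. For $k<v$, the vectors $\bar v_p(k)$ and $\bar u(k)$ are themselves bounded by a constant times $W$. This proves the second bound. \qedp

\noindent\textbf{Proof of Lemma \ref{lem:hash}.} The assumptions give $P\le p$ and $\vartheta:=p^2/P^3\le4^{-\kappa}$. Let $h'$ be an independent copy of $h$, and put $\delta_i=h_i-h_i'\bmod p$. Let $n(\delta)$ be the codimension of the space $\{\sum_{i=1}^3\delta_ig_i:\deg g_i<N\}$ among the polynomials of degree less than $2N-1$. Given $\delta$, the probability that $\sum_i\delta_ig_i=0$ is $p^{n(\delta)-(2N-1)}$. By the Cauchy--Schwarz inequality, the statistical distance in question is at most
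\begin{align}\label{cs}
\tfrac12\big(\mathbb E\,p^{n(\delta)}-1\big)^{1/2}.
\end{align}

Let $\delta\ne0$. Suppose that the monic greatest common divisor $\varrho$ of its components has degree $j_1$, and that their largest degree is $N-1-j_2$. We claim that $n(\delta)=j_1+j_2$. Write $\delta_i=\varrho\delta_i'$, and assume without loss of generality that $\delta_1'$ has the largest degree, $n'=N-1-j_1-j_2$. By B\'ezout's identity, every polynomial of degree less than $N+n'$ equals $\sum_i\delta_i'g_i$ for some polynomials $g_i$. Reduce $g_2$ and $g_3$ modulo $\delta_1'$, and adjust $g_1$ accordingly. Then $g_2$ and $g_3$ have degree less than $n'<N$, and comparing degrees shows that $\deg g_1<N$. Conversely, every such sum with $\deg g_i<N$ has degree less than $N+n'$. The space thus has dimension $N+n'$, which proves the claim.

For fixed $\varrho$ and $j_2$, each $\delta_i$ must lie in a subspace of codimension $j_1+j_2$ of the polynomials of degree less than $N$. In this subspace, some $j_1+j_2$ coefficients are determined by the others. The coefficients of $\delta$ are independent, and each takes any given value with probability at most $1/P$. So this event has probability at most $P^{-3(j_1+j_2)}$. There are $p^{j_1}$ choices of $\varrho$, and $\delta=0$ has probability $P^{-3N}$. Therefore
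\begin{align*}
\mathbb E\,p^{n(\delta)}-1&\le\sum_{(j_1,j_2)\ne(0,0)}p^{2j_1+j_2}P^{-3(j_1+j_2)}+p^{2N-1}P^{-3N}\\
&=\frac1{(1-\vartheta)(1-\vartheta/p)}-1+\frac{\vartheta^N}{p}\le4\vartheta,
\end{align*}
where we used $\vartheta\le1/4$ and $p\ge4$. Hence (\ref{cs}) is at most $\sqrt\vartheta\le2^{-\kappa}$. \qedp

\end{document}
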